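# Zeros of the quasi-likelihood score and monitoring of parameter change in GARCH(1,1) processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based monitoring procedure reacts to a change because the mean of the quasi-likelihood score, evaluated at the old parameter, moves away from zero. That it does so is usually taken for granted. We prove it for GARCH(1,1) processes in the following situations. With Gaussian noise it holds for every change to a non-stationary regime. When the squared noise is infinitely divisible and the old ARCH coefficient is small, it holds for every new parameter, stationary or not. With Gaussian noise and a small true ARCH coefficient, the limiting likelihood has a single stationary point on the whole parameter set, once the coefficient $\beta$ is kept away from zero. We also give an explicit region on which the property holds whatever the shape of the noise. In these situations one fit of the model suffices to detect the change. No moment condition is imposed on the observations.

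*Keywords:* Sequential change detection; GARCH processes; Quasi-maximum likelihood estimator; Score detector; Unimodality; Total positivity.

## 1 Introduction

A model fitted on past data should stay in use only while new data agree with it. Chu *et al.* [6] formulated this as a sequential test with a prescribed probability of false alarm. For volatility models, two practical problems arise.

**Example 1.1 (Monitoring with a single fit).** A GARCH model is estimated once, on historical data. The quasi-likelihood scores of the new observations are then accumulated at the estimated value, as in Berkes *et al.* [4]. Does every change of the parameter give this sum a drift?

**Example 1.2 (Monitoring with repeated fits).** Bardet and Kengne [2] re-estimate the parameter on many windows and compare the results with the historical estimate. Their theory concerns the global maximizer of the quasi-likelihood, whereas a numerical routine returns a root of the score. Is it the right root?

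Both questions come down to one property: *the mean score vanishes only at the parameter that generates the data.* In [2] this property is quoted as the basis of the procedure of [4]. It does not follow from identifiability. The consistency theory of Berkes *et al.* [5] and Francq and Zakoïan [8] shows that the limiting criterion has one global maximum, and says nothing about its other stationary points. Horváth *et al.* [10] derive delay distributions for score detectors, including after a change to an explosive regime, and take a non-zero drift as given.

For ARMA models the property is a theorem of Åström and Söderström [1]. Related arguments based on positive real transfer functions are due to Ljung [13] and Hardt *et al.* [9]. These proofs use a quadratic criterion with constant weights. The GARCH score has random weights, which depend on the fitted parameter, and the observations may have infinite variance. For GARCH models, Werge and Wintenberger [17] prove strong convexity near the true parameter, and Doornik and Ooms [7] exhibit several modes in finite samples. We know of no published global result.

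Let $\theta^*=(\omega_*,\alpha_*,\beta_*)$ be the parameter of the data and $\theta=(\omega,\alpha,\beta)$ the point where the score is evaluated. We prove the property in four cases.

1. For general noise, if $\beta\ge\beta_*$, or if $\alpha\le2\alpha_*$ and $\omega\le2\omega_*$.
2. For Gaussian noise, at every $\theta$, if $\theta^*$ is explosive or critical.
3. For noise with an infinitely divisible square, such as Student noise, for every $\theta^*$, if $\alpha$ is small.
4. For Gaussian noise, at every $\theta$, if $\alpha_*$ is small.

In the last two cases $\beta$ is kept above an arbitrary fixed positive number. The meaning of "small" depends only on that number and on the noise. In particular it is uniform up to and across the boundary of stationarity. Small ARCH coefficients with $\alpha+\beta$ close to one form the high-frequency regime of Nelson [15].

The question is not completely settled. Our threshold for "small" is not numerical. We do not treat higher orders, nor stationary processes with both ARCH coefficients above the threshold, beyond what Theorem 3.1 gives.

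Section 2 contains the assumptions and defines the mean score. Section 3 states the results and applies them to Examples 1.1 and 1.2. The proofs are in Section 4.

## 2 Assumptions and definition of the mean score

### 2.1 Assumptions on the model

For $\theta^*\in(0,\infty)^3$, consider
$$X_t=\sqrt{g_t}\,\xi_t,\qquad g_{t+1}=\omega_*+\alpha_*X_t^2+\beta_*g_t. \tag{2.1}$$
Put $\eta_t=\xi_t^2$, $Y_t=X_t^2$ and $\Xi_t=\alpha_*\eta_t+\beta_*$, so that $g_{t+1}=\omega_*+\Xi_tg_t$. The first assumption below is in force throughout.

**Assumption N.** The $\xi_t$ are centered and iid, $E\eta_0=1$, $v:=\operatorname{Var}\eta_0\in(0,\infty)$, and $P(\eta_0\le x)\le Cx^{\iota}$ for some $C,\iota>0$ and all $x>0$.

**Assumption ID.** The law of $\eta_0$ is infinitely divisible.

**Assumption G.** The law of $\eta_0$ is a gamma law. We denote its shape by $\nu$.

We use ID through its size-bias form (see Steutel and van Harn [16], Chapter III): there is a variable $\zeta\ge0$, independent of $\eta_0$, such that
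$$E[\eta_0\varphi(\eta_0)]=E[\varphi(\eta_0+\zeta)]\quad\text{for all measurable }\varphi\ge0. \tag{2.2}$$
Taking $\varphi(x)=x$ gives $E\zeta=v$.

### 2.2 Two examples

1. Gaussian noise satisfies N and G, with $\nu=1/2$. Assumption G implies ID.
2. Every scale mixture of centered normal laws satisfies ID. Indeed, its square has a completely monotone density, and such laws are infinitely divisible by the Goldie–Steutel theorem [16]. Thus Student noise with more than four degrees of freedom, Laplace noise and contaminated normal noise satisfy N and ID.

### 2.3 The quasi-likelihood and its mean score

For $\theta\in\Theta:=(0,\infty)^2\times(0,1)$, let
$$h_t(\theta)=\frac{\omega}{1-\beta}+\alpha\sum_{j\ge1}\beta^{j-1}Y_{t-j},\qquad q_t(\theta)=\frac{Y_t}{h_t(\theta)}+\log h_t(\theta),\qquad R_t=\frac{g_t}{h_t(\theta)}.$$
The observable version $\widehat q_t$ is obtained by setting $Y_t=0$ for $t\le0$. The quasi-maximum likelihood estimator (QMLE) $\widehat\theta_n$ minimizes $\sum_{t=1}^n\widehat q_t$ over a compact set $\mathcal K\subset\Theta$.

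We call $\theta^*$ *stationary* if $E\log\Xi_0<0$. Then (2.1) has a stationary ergodic solution, $\beta_*<1$, and $Eg_0^s<\infty$ for some $s>0$ (Nelson [14]). The mean score is
$$S(\theta,\theta^*)=E[\partial_\theta q_0(\theta)]=E[(1-R_0)\,\partial_\theta\log h_0(\theta)]. \tag{2.3}$$

If $E\log\Xi_0\ge0$, the variance diverges in probability and the intercepts disappear from the score, as in Jensen and Rahbek [11]. In this *non-stationary* case we adopt the convention $\omega=\omega_*=0$. We take $g_0=1$ and $g_{t+1}=\Xi_tg_t$ for $t\in\mathbb Z$. Ratios such as $R_t$ and $Y_{t-j}/g_t$ are then stationary functions of $(\eta_s)_{s<t}$. We define $S$ by (2.3), with first coordinate $0$. Lemma 4.1 shows that $S$ is finite. The proof of Corollary 3.1 shows that it is the drift of the observed scores in both cases.

We call $\theta$ a **false zero** if $S(\theta,\theta^*)=0$ and $\theta\ne\theta^*$. In the non-stationary case the last condition means $(\alpha,\beta)\ne(\alpha_*,\beta_*)$.

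## 3 The zeros of the mean score and the monitoring procedure

### 3.1 General noise

**Theorem 3.1.** *The point $\theta$ is not a false zero in either of the following cases:*

*(i) $\beta\ge\beta_*$;*

*(ii) $\alpha\le2\alpha_*$ and, if $\theta^*$ is stationary, $\omega/(1-\beta)\le2\omega_*/(1-\beta_*)$.*

The factor $2$ appears because $h\mapsto g/h+\log h$ is convex exactly on $(0,2g]$. Beyond that range we use the law of the noise.

### 3.2 Non-stationary processes

**Theorem 3.2.** *Assume G. If $\theta^*$ is non-stationary, there is no false zero in $\Theta$.*

For Gaussian noise and a stationary historical sample, this proves the condition $\Upsilon\ne0$ used for explosive alternatives in [10].

### 3.3 Small ARCH coefficients

**Theorem 3.3.** *Assume ID and fix $\underline\beta\in(0,1)$. There is $\varepsilon>0$, depending only on $\underline\beta$ and the law of the noise, with the following property. For every $\theta^*\in(0,\infty)^3$, no false zero satisfies $\alpha\le\varepsilon$ and $\beta\ge\underline\beta$.*

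For Gaussian noise, the smallness condition may be placed on the true parameter instead.

**Theorem 3.4.** *Assume G and fix $\underline\beta\in(0,1)$. There is $\varepsilon'>0$, depending only on $\underline\beta$ and $\nu$, with the following property. For every $\theta^*$ with $\alpha_*\le\varepsilon'$, there is no false zero in $(0,\infty)^2\times[\underline\beta,1)$.*

**Remark 3.1.** A small $\alpha_*$ does not make the process close to white noise. Theorems 3.3 and 3.4 include integrated GARCH processes, and stationary processes with an arbitrarily small tail index.

### 3.4 Behaviour of the score detector under the alternative hypothesis

Let $X_1,\dots,X_n$ be historical observations from the stationary solution with parameter $\theta_0^*$, interior to $\mathcal K$. Under the alternative, (2.1) holds with $\theta_0^*$ for $t<k^*$ and with $\theta_1^*\ne\theta_0^*$ for $t\ge k^*$, where $k^*=k^*(n)\ge n$. Put $\widehat s_t=\partial_\theta\widehat q_t$. The procedure of [4] stops at
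$$\tau(n)=\inf\Big\{k>n:\ \Big\|\widehat D_n^{-1/2}\sum_{t=n+1}^k\widehat s_t(\widehat\theta_n)\Big\|>\frac{c\,k}{\sqrt n}\Big\}.$$
Here $\widehat D_n=n^{-1}\sum_{t\le n}\widehat s_t(\widehat\theta_n)\widehat s_t(\widehat\theta_n)'$, and $c>0$ determines the asymptotic level. It is known that $\widehat\theta_n\to\theta_0^*$ and $\widehat D_n\to D$ in probability, with $D$ positive definite [4, 5, 8].

**Corollary 3.1.** *Suppose that one of Theorems 3.1–3.4 applies to $(\theta,\theta^*)=(\theta_0^*,\theta_1^*)$. Then there is $C<\infty$ such that*
$$P\{\tau(n)\le k^*+Ck^*/\sqrt n\}\to1.$$
*In particular, this holds for every $\theta_1^*\neq\theta_0^*$ when $\theta_0^*$ is as in Theorem 3.3. Under G it holds for every stationary $\theta_0^*$ and every non-stationary $\theta_1^*$.*

For $k^*=O(n)$, a single fit thus gives a delay $O_P(\sqrt n)$. The bound in [2] is $O_P(n^{1/2+a})$ for any $a>0$, with one fit per window. The contribution of Corollary 3.1 is the set of alternatives that it covers. Other boundaries can shorten the delay once a drift is present; see Bastian and Kutta [3] for changes in a mean.

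**Corollary 3.2.** *Suppose that there is no change, and that one of Theorems 3.1, 3.3 and 3.4 applies to $(\theta,\theta_0^*)$ for each $\theta\in\mathcal K$. Then, with probability tending to one, $\widehat\theta_n$ is the only solution of $\sum_{t\le n}\widehat s_t(\theta)=0$ in $\mathcal K$.*

## 4 Proofs of the main results

We omit the time index when it is $0$. We write $\|\cdot\|_r$ for the $L^r$ norm, and $c,C$ for positive constants that may vary. Put
$$\delta=R-1,\qquad F=R\delta,\qquad \rho_j=g_{-j}/g,\qquad \Pi_j=\beta_*^j\rho_j,\qquad G_j=E[FY_{-j}/g].$$
The sequence $(\Pi_j)$ is strictly decreasing, with $\Pi_0=1$.

**Lemma 4.1.** *For every compact $\mathcal K\subset\Theta$ and $r\ge1$, the norm $\|\sup_{\mathcal K}R\|_r$ is finite, and $\|\sup_{\mathcal K}\beta^jY_{-j}/h\|_r$ decays geometrically in $j$.*

**Proof.** For any $L$,
$$g=\beta_*^Lg_{-L}+\sum_{j=1}^L\beta_*^{j-1}(\omega_*+\alpha_*Y_{-j}),\qquad Y_{-j}\ge\beta_*^{L-j}g_{-L}\eta_{-j}\quad(j\le L).$$
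Hence $\sup_{\mathcal K}R\le C_L(1+1/T_L)$, where $T_L=\sum_{j=1}^L\eta_{-j}$. Since $P(T_L\le x)\le(Cx^\iota)^L$, the first claim follows by taking $L$ large.

Let $\bar\beta=\max_{\mathcal K}\beta$. For small $s>0$, $E(\bar\beta^jY_{-j}/g)^s$ decays geometrically. In the stationary case this holds because $g\ge\omega_*$ and $EY^s<\infty$. In the other case it holds because $Y_{-j}/g\le\alpha_*^{-1}\prod_{l=1}^{j-1}\Xi_{-l}^{-1}$ and $E(\bar\beta/\Xi)^s<1$. Finally, $\alpha\beta^{j-1}Y_{-j}/h\le1$, so its $r$-th power is at most $C(R\bar\beta^jY_{-j}/g)^{s/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

We have $S=-E[F\,\partial_\theta h/g]$ and $h=\omega\partial_\omega h+\alpha\partial_\alpha h$. Therefore $S=0$ implies
$$\omega_*E[F/g]=0,\qquad E\delta=0,\qquad \sum_{j\ge1}\beta^jG_j=\sum_{j\ge1}j\beta^jG_j=0. \tag{4.1}$$

In the remaining lemmas $\beta<\beta_*$. We use the notation
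$$\lambda=\beta/\beta_*,\qquad \pi_j=(1-\lambda)\lambda^{j-1},\qquad x_j=(j-1)(1-\lambda)/\lambda\qquad(j\ge1),$$
and the identities
$$\sum_{j\ge i}\pi_j=\lambda^{i-1},\qquad \sum_{j\ge i}\pi_jx_j=\lambda^{i-1}(1+x_i). \tag{4.2}$$

The next two lemmas serve Theorem 3.2. Define
$$y_j=\frac{\alpha_*\eta_{-j}}{\beta_*},\qquad B_j=\frac1{1+y_j},\qquad w_j=(1-B_j)\prod_{i<j}B_i,\qquad V=\sum_{j\ge1}\lambda^{j-1}w_j\in(0,1).$$
In the non-stationary case, $w_j=\alpha_*\beta_*^{j-1}Y_{-j}/g$ and $1/R=(\alpha/\alpha_*)V$. In particular, $1/V$ has moments of all orders.

**Lemma 4.2.** *Assume G and let $\theta^*$ be non-stationary. For $z\ge0$, put $I_j(z)=E[w_j/(z+V)]$ and $J_j(z)=E[w_j/(z+V)^2]$. Then $J_2(z)/I_2(z)>J_1(z)/I_1(z)$. Consequently $\varphi=I_2/I_1$ is decreasing.*

**Proof.** Write $V=w_1+\lambda w_2+\lambda^2B_1B_2V''$, where $V''$ is a copy of $V$ independent of $(y_1,y_2)$. Set
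$$\psi_1=y_1(1+y_2),\qquad\psi_2=y_2,\qquad k=\frac{z+\lambda}{z+1},\qquad r=\frac{z+\lambda^2V''}{z+1},$$
$$\Lambda=\psi_1+ky_2+r,\qquad M=(1-k)y_2+1-r.$$
Then $k,r\in(0,1)$ and $\Lambda+M=(1+y_1)(1+y_2)$. Also $w_i=\psi_i/(\Lambda+M)$ and $z+V=(1+z)\Lambda/(\Lambda+M)$. Writing $1/\Lambda$ and $1/\Lambda^2$ as Laplace integrals, we get for $i=1,2$
$$(1+z)\frac{J_i}{I_i}-1=\frac{E[\psi_iM/\Lambda^2]}{E[\psi_i/\Lambda]}=\frac{\int_0^\infty\mu_i(u)H_i(u)\,du}{\int_0^\infty\mu_i(u)\,du}. \tag{4.3}$$
Here $\mu_i(u)=E[\psi_ie^{-u\Lambda}]$, and $H_i(u)$ is the mean of $uM$ under the probability $P_{i,u}$ with density $\psi_ie^{-u\Lambda}/\mu_i(u)$.

Let $a$ be the rate of the gamma variables $y_j$. Under $P_{2,u}$, the variable $T=uy_2$ has density proportional to
$$t^{\nu}e^{-(k+a/u)t}(a+u+t)^{-\nu}.$$
The mixed derivative of its logarithm in $(u,t)$ is positive, so $T$ increases stochastically with $u$. Under $P_{1,u}$ this density is multiplied by $(u+t)/(t(a+u+t))$, which decreases in $t$. Under both probabilities, $r$ is independent of $T$ and has its original law tilted by $e^{-ur}$, so its mean decreases with $u$. Since $uM=(1-k)T+u(1-r)$, the function $H_2$ is strictly increasing and $H_2\ge H_1$.

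Under the tilt $e^{-u\Lambda}$ alone, the pair $((a+u)y_1,(a+ku)y_2)$ is exchangeable. Hence
$$\frac{\mu_1(u)}{\mu_2(u)}=\frac{E[y_1e^{-u\Lambda}]}{E[y_2e^{-u\Lambda}]}+E_{2,u}[y_1]=\frac{a+ku}{a+u}+E_{2,u}\Big[\frac{\nu}{a+u+T}\Big],$$
which is bounded and strictly decreasing. Chebyshev's covariance inequality gives
$$\frac{\int\mu_2H_2}{\int\mu_2}>\frac{\int\mu_1H_2}{\int\mu_1}\ge\frac{\int\mu_1H_1}{\int\mu_1}.$$
By (4.3) this is the first claim. The second follows from $I_i'=-J_i$. ∎

**Lemma 4.3.** *Under the same assumptions, $J_j(0)/I_j(0)$ is strictly increasing in $j$.*

**Proof.** We use the following form of the FKG inequality (Karlin and Rinott [12]). If a probability on $\mathbb R^d$ has a log-supermodular density with respect to a product measure, then any two increasing functions have non-negative covariance, whenever it exists.

Fix $j$ and write $V=\lambda^{j-1}B_1\cdots B_{j-1}(Z+V')$. Here $V'$ is the copy of $V$ built from $B_j,B_{j+1},\dots$, and
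$$Z=\sum_{i<j}\lambda^{i-j}(B_i^{-1}-1)\prod_{i<l<j}B_l^{-1}$$
is non-increasing in each $B_i$. Let $\widetilde E$ be the expectation under the density $w_j/(VI_j(0))$. Conditioning on $B_1,\dots,B_{j-1}$ and applying Lemma 4.2 gives
$$I_{j+1}(0)=I_j(0)\,\widetilde E[\varphi(Z)],\qquad J_{j+1}(0)>I_j(0)\,\widetilde E[\varphi(Z)/V]. \tag{4.4}$$

Let $V^{(i)}$ be the copy of $V$ built from $B_{i+1},B_{i+2},\dots$. Then $1-V^{(i-1)}=B_i\big(1-\lambda+\lambda(1-V^{(i)})\big)$. So $1-V$ is a polynomial with non-negative coefficients in the independent variables $B_1,\dots,B_j,1-V^{(j)}$. It is therefore increasing and supermodular in these variables. The same holds for $-\log V$, which is a convex increasing function of $1-V$.

Since $w_j$ is a product of functions of one variable, the density $w_j/V$ is log-supermodular. Both $\varphi(Z)$ and $1/V$ are increasing, so
$$\widetilde E[\varphi(Z)/V]\ge\widetilde E[\varphi(Z)]\,\widetilde E[1/V]=\widetilde E[\varphi(Z)]\,J_j(0)/I_j(0).$$
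Together with (4.4), this proves the lemma. ∎

The last three lemmas serve Theorems 3.3 and 3.4. Suppose that $Y_{-j}$ is increased by one unit while the later noise variables are kept fixed. Then $g$ and $h$ increase respectively by
$$p_j^*=\alpha_*\prod_{l=1}^{j-1}\Xi_{-l},\qquad p_j=\alpha\beta^{j-1}+\alpha\alpha_*\sum_{i=1}^{j-1}\beta^{i-1}\eta_{-i}\prod_{i<l<j}\Xi_{-l}.$$
These responses satisfy
$$p^*_{j+1}=\Xi_{-j}p_j^*,\qquad p_{j+1}=\Xi_{-j}p_j-\alpha(\beta_*-\beta)\beta^{j-1}. \tag{4.5}$$
Put $u_j=p_jg_{-j}/h$ and $r_j=p_j^*/p_j$. We record three bounds.

First, $p_{j+1}g_{-j}\le p_j\Xi_{-j}g_{-j}\le p_jg_{1-j}$ and $g_{-j}\le g_{1-j}/\beta_*$. Hence
$$u_j\le\alpha R/\beta_*,\qquad u_k\le(\Xi_{-j}/\beta_*)\,u_j\quad(k>j). \tag{4.6}$$
Second, $\eta_{-i}\,g_{1-j}\prod_{i<l<j}\Xi_{-l}\le Y_{-i}$ for $i<j$. The formula for $p_j$ thus gives
$$u_j\le(\alpha R\lambda^{j-1}+\alpha_*)/\beta_*. \tag{4.7}$$
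Third, by (4.5) and $p^*_{j+1}\ge\alpha_*\beta_*^j$, we have $0\le1/r_j-1/r_{j+1}\le(\alpha/\alpha_*)\pi_j$. Hence
$$\alpha_*/\alpha\le r_j\le(\alpha_*/\alpha)\lambda^{1-j}. \tag{4.8}$$

With $\zeta$ as in (2.2), define
$$\mathsf A(u)=E[1-(1+u\zeta)^{-2}],\qquad \mathsf B(u)=E[u\zeta(1+u\zeta)^{-2}].$$
The function $\mathsf A$ is concave and increasing, with $\mathsf A<1$ and $0\le\mathsf A(u)\le2vu$. Also $0\le\mathsf B\le1/4$, and $\mathsf B(u)/u\to v$ as $u\to0$. For real $\vartheta$, set
$$C_\vartheta=(1-\vartheta)\delta^2+R\sum_{j\ge1}\pi_j(\vartheta-x_j)\Pi_j\big[\delta\,\mathsf A(u_j)+(1-r_j)\mathsf B(u_j)\big]. \tag{4.9}$$

**Lemma 4.4.** *Under ID, the relations (4.1) imply $EC_\vartheta=0$ for every $\vartheta$.*

**Proof.** Let $k_j=E[F\Pi_j]$. By (4.1), $k_0=E\delta^2$. Since $g_{1-j}=\omega_*+\alpha_*Y_{-j}+\beta_*g_{-j}$, (4.1) also gives $k_{j-1}-k_j=\alpha_*\beta_*^{j-1}G_j$. By (4.2) and (4.1),
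$$\sum_j\pi_j(\vartheta-x_j)k_j=(\vartheta-1)k_0-\alpha_*\sum_i(\vartheta-1-x_i)\beta^{i-1}G_i=(\vartheta-1)E\delta^2.$$
Moreover $E[F\Pi_j\eta_{-j}]=\beta_*^jG_j$, and $\sum_j\pi_j(\vartheta-x_j)\beta_*^jG_j=0$ by (4.1). Thus
$$(1-\vartheta)E\delta^2+\sum_j\pi_j(\vartheta-x_j)E[F\Pi_j(1-\eta_{-j})]=0.$$

Now $F\Pi_j=\beta_*^jg_{-j}(g-h)/h^2$. Replace $\eta_{-j}$ by $\eta_{-j}+\zeta$, keeping $g_{-j}$ fixed. In the non-stationary case this is legitimate by homogeneity. Then $h$ becomes $h(1+\zeta u_j)$ and $g$ becomes $g+h\zeta u_jr_j$. So $F\Pi_j$ becomes
$$R\,\Pi_j\,\frac{\delta-(1-r_j)\zeta u_j}{(1+\zeta u_j)^2}.$$
By (2.2),
$$E[F\Pi_j(1-\eta_{-j})]=E\big[R\Pi_j\{\delta\mathsf A(u_j)+(1-r_j)\mathsf B(u_j)\}\big].$$
All series converge absolutely in $L^1$, by Lemma 4.1 and (2.2). ∎

We shall contradict Lemma 4.4 by a suitable choice of $\vartheta$. Large values of $R$ are dealt with path by path, which is why no moment of the observations is needed.

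**Lemma 4.5.** *For each $K>0$ there is $M\ge2$, depending only on $K$ and the noise, with the following property. Suppose that $\alpha_*/\beta_*\le K$, $\beta/\alpha\ge M$ and $0\le\vartheta\le3/4$. Suppose also that $\vartheta=0$ or $\alpha_*\le2\alpha$. Then $C_\vartheta\ge1$ on $\{R>M\}$.*

**Proof.** Let $R\ge2$ and $\mathcal H=\{j:x_j<\vartheta\}$, which is empty if $\vartheta=0$. For $j\in\mathcal H$ we have $\lambda^{1-j}\le e^{x_j}\le3$, so $r_j\le6$ by (4.8). The terms of (4.9) containing $\mathsf B$ therefore sum to at least $-2R$. Using $\delta^2\ge R\delta-R$ and $1-\vartheta=\sum\pi_j(x_j-\vartheta)$, we obtain
$$C_\vartheta\ge R\delta\sum_j\pi_j(x_j-\vartheta)f_j-3R,\qquad f_j=1-\Pi_j\mathsf A(u_j)\ge0.$$

Let $j\in\mathcal H$ and $k>j$. By (4.6) and concavity, $\mathsf A(u_k)\le\mathsf A(u_j)+\alpha_*\eta_{-j}/\beta_*$. Since $\Pi_k\le\Pi_j$,
$$f_j-f_k\le\alpha_*\beta_*^{j-1}Y_{-j}/g\le(\alpha_*/\alpha)\lambda^{1-j}/R\le6/R.$$
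Put $W_\pm=\sum\pi_j(x_j-\vartheta)_\pm$ and $\Phi=\sum\pi_j(x_j-\vartheta)_+f_j$. Then $f_j\le\Phi/W_++6/R$ on $\mathcal H$. Since $W_+\le1$ and $W_+-W_-\ge1/4$, it follows that
$$C_\vartheta\ge R\delta\,\Phi/4-9R.$$

Let $i$ be the first index with $\alpha R\lambda^{i-1}\le\beta_*$. Then $\lambda^{i-1}\ge\min(1,\beta/(\alpha R))$. For $j\ge i$, (4.7) gives $f_j\ge c_0:=1-\mathsf A(1+K)>0$. By (4.2), $\Phi\ge c_0\lambda^{i-1}/4$. Hence
$$C_\vartheta\ge R\Big(\frac{c_0}{32}\min(R,\beta/\alpha)-9\Big),$$
and $M=320/c_0$ suffices. ∎

**Lemma 4.6.** *Consider a sequence of models with $\alpha_*\to0$ and $\beta_*$ bounded away from $0$. Suppose that each model is stationary, or has $\omega_*=0$ and $\alpha_*+\beta_*=1$. Put $b_*=1-\beta_*$ and $\mu=\alpha_*+\beta_*$. Then, along the sequence:*

*(i) $\mu\le1+O(\alpha_*^2)$, and $b_*\ge\alpha_*/2$ eventually;*

*(ii) for each $T$, $\rho_j\to1$ in probability, uniformly in $j\le T/b_*$;*

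*(iii) for each $r\ge1$, $\|\Pi_j\|_r\le Ce^{-cjb_*}$ for all $j$.*

**Proof.** Taylor's formula gives $E\log\Xi=\log\mu+O(\alpha_*^2)$ and $\operatorname{Var}(\log\Xi)=O(\alpha_*^2)$. This proves (i).

For (ii), suppose first that $1-\mu\ge\alpha_*^{3/2}$. The model is then stationary, and
$$\frac{\operatorname{Var}g}{(Eg)^2}=\frac{v\alpha_*^2}{1-\mu^2-v\alpha_*^2}\to0,$$
which suffices. Otherwise $|E\log\Xi|\le C\alpha_*^{3/2}$, and we write
$$-\log\rho_j=\sum_{l=1}^j\log\Xi_{-l}+\sum_{l=1}^j\log\Big(1+\frac{\omega_*}{\Xi_{-l}\,g_{-l}}\Big).$$
The second sum vanishes if $\omega_*=0$. In the stationary case it is non-negative with mean $-jE\log\Xi$. Thus $E|\log\rho_j|\le C(j\alpha_*^{3/2}+\alpha_*\sqrt j)$, which tends to $0$ uniformly for $j\le2T/\alpha_*$.

For (iii) it is enough to treat $r=1$, since $\Pi_j\le1$. If $\alpha_*\ge b_*/2$, then
$$E\Pi_j\le\big(E[\beta_*/\Xi]\big)^j\le e^{-cj\alpha_*}.$$
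Otherwise the model is stationary, with $g\ge\omega_*/b_*$ and $Eg\le2\omega_*/b_*$. Then $E\Pi_j\le2\beta_*^j$. ∎

**Proof of Theorem 3.1.** Let $e_t=g_t-h_t$. We have
$$e_t-\beta_*e_{t-1}=(\theta^*-\theta)'(1,Y_{t-1},h_{t-1})',\qquad \partial_\theta h_0=\sum_{j\ge1}\beta^{j-1}(1,Y_{-j},h_{-j})'.$$
Therefore
$$\mathcal T:=(\theta-\theta^*)'S=E\Big[\frac\delta h\Big(e_0-(\beta_*-\beta)\sum_{j\ge1}\beta^{j-1}e_{-j}\Big)\Big].$$
If $e\equiv0$, then $\omega_*-\omega+((\alpha_*-\alpha)\eta_0+\beta_*-\beta)g_0=0$ almost surely. This forces $\theta=\theta^*$, because $\eta_0$ is non-degenerate and independent of $g_0$, and $g_0$ is non-degenerate in the stationary case. It remains to show that $\mathcal T>0$ when $e\not\equiv0$.

(i) Put $\kappa=\beta_*/\beta\le1$, $a_t=\sum_{j\ge0}\beta^je_{t-j}/h_t$ and $z=(\beta h_{-1}/h_0)a_{-1}$. The sequence $(a_t)$ is stationary, and it is square integrable by Lemma 4.1. We have $\delta=a_0-z$ and $|z|\le|a_{-1}|$. Hence
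$$\mathcal T=E[(a_0-z)(a_0-\kappa z)]=\frac{1+\kappa}2E\delta^2+\frac{1-\kappa}2E[a_0^2-z^2]>0.$$

(ii) We may assume $\beta<\beta_*$. The hypotheses then give $h_t\le2g_t$. Put $z_t=h_t/g_t-1\in(-1,1]$ and $\phi(z)=\log(1+z)-z/(1+z)$. On $(-1,1]$ the function $\phi$ is convex, and positive except at $0$. Since $F=-\phi'(z_0)$,
$$\mathcal T=\sum_j\pi_jE[\phi'(z_0)(z_0-\Pi_jz_{-j})]\ge\sum_j\pi_jE[\phi(z_0)-\Pi_j\phi(z_{-j})].$$
By stationarity the right-hand side equals $\sum_j\pi_jE[(1-\Pi_j)\phi(z_{-j})]$, which is positive. ∎

**Proof of Theorem 3.2.** By Theorem 3.1 we may assume $\beta<\beta_*$. Then
$$\alpha\beta^{j-1}G_j=\lambda^{j-1}\big((\alpha_*/\alpha)J_j(0)-I_j(0)\big).$$
By Lemma 4.3, the sequence $(G_j)$ has at most one zero term, and it can only change sign from negative to positive. If $\sum\beta^jG_j=0$, there is therefore a real $j_0$ with $(j-j_0)G_j\ge0$ for all $j$. Then $\sum(j-j_0)\beta^jG_j>0$, which contradicts (4.1). ∎

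**Proof of Theorem 3.3.** Suppose that there is a sequence of pairs $(\theta,\theta^*)$ in which $\theta$ is a false zero, $\beta\ge\underline\beta$ and $\alpha\to0$. By Theorem 3.1, $\beta<\beta_*$.

If $\theta^*$ is stationary, then $\alpha_*\le\exp(-E\log\eta_0)<\infty$. If not, then $\alpha_*+\beta_*\ge1$ by Jensen's inequality, and $\alpha_*<\alpha/2$ by Theorem 3.1. In that case we divide $\alpha,\beta,\alpha_*,\beta_*$ by $\alpha_*+\beta_*$, keeping $\omega=\omega_*=0$. This leaves $R$, $\Pi_j$ and $\beta^jY_{-j}/g$ unchanged. So it preserves (4.1) and the integrability given by Lemma 4.1.

After this reduction, $\beta<\beta_*<1$ and $\alpha/\beta\to0$, while $\beta_*$ is bounded away from $0$ and $\alpha_*/\beta_*$ is bounded. Fix $M$ as in Lemma 4.5. On $\{R\le M\}$, (4.6) gives $\sup_ju_j\le C\alpha$. So on this event, uniformly in $j$,
$$\mathsf A(u_j)\le2vu_j\le C\alpha,\qquad\mathsf B(u_j)=(v+o(1))u_j. \tag{4.10}$$

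**Step 1: the case $\alpha_*\ge2\alpha$.** Take $\vartheta=0$. By (4.8), $r_j\ge2$. On $\{R\le M\}$, the bracket in (4.9) is negative if $\delta\le1/3$, and it is at most $o(1)$ in any case. With Lemma 4.5, this gives $C_0>0$ almost surely, far enough along the sequence. That contradicts Lemma 4.4. We may thus assume $\alpha_*\le2\alpha$, and Lemma 4.6 applies.

**Step 2: linearization.** Put
$$b=1-\beta,\qquad\ell=\frac{\beta_*-\beta}b\in(0,1),\qquad\varpi_j=b\beta^{j-1},\qquad z_j=\frac{(j-1)b}\beta,$$
$$d_j=p_j-p_j^*,\qquad s=|\alpha-\alpha_*|+\alpha\ell\le2\alpha.$$
Then $\pi_j\Pi_j=\ell\varpi_j\rho_j$, $x_j=\ell z_j$ and $(1-r_j)u_j=R\rho_jd_j$. Since $\lambda\le e^{-(\beta_*-\beta)}$, Lemma 4.6(iii) gives
$$\|\varpi_j(1+z_j)\rho_j\|_4\le Cb(1+jb)\lambda^{(j-2)_+}\|\Pi_j\|_4\le Cb(1+jb)e^{-cjb}. \tag{4.11}$$
So $\Sigma=\sum_j\varpi_j(1+z_j)\rho_j$ is bounded in $L^4$. By (4.5),
$$d_j=(\alpha-\alpha_*)\prod_{l=1}^{j-1}\Xi_{-l}-\alpha\ell\sum_{i=1}^{j-1}\varpi_i\prod_{i<l<j}\Xi_{-l}.$$
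Since $\rho_j\prod_{i<l<j}\Xi_{-l}\le\rho_i/\beta_*$, we obtain
$$\rho_j|d_j|\le Cs(1+\Sigma). \tag{4.12}$$

Let $\bar d_j=Ed_j$. By Lemma 4.6(i), $|\bar d_j|\le s(1+o(b))^j$. For fixed $T$, a product of $m\le T/b$ independent copies of $\Xi$ has variance $(\mu^2+v\alpha_*^2)^m-\mu^{2m}$, which tends to $0$ uniformly. With Lemma 4.6(ii), this shows that $(\rho_j^2d_j-\bar d_j)/s\to0$ in probability, uniformly in $j\le T/b$. The bounds (4.11) and (4.12) give uniform integrability for these indices. They also make the contribution of $j>T/b$ small when $T$ is large. Hence
$$E\sum_j\varpi_j(1+z_j)\,|\rho_j^2d_j-\bar d_j|=o(s). \tag{4.13}$$

**Step 3: choice of $\vartheta$.** Put $m_0=\sum\varpi_j\bar d_j$, $m_1=\sum\varpi_jz_j\bar d_j$ and $k=b/(1-\mu\beta)$. We have $1/2\le k\le1+o(1)$. Taking expectations in (4.5) gives
$$(1-\mu w)\sum_jw^{j-1}\bar d_j=\alpha-\alpha_*-\frac{\alpha\ell bw}{1-\beta w}.$$
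Evaluating this identity and its derivative at $w=\beta$, we find
$$m_0=k\Big(\alpha-\alpha_*-\frac{\alpha\ell\beta}{1+\beta}\Big),\qquad m_1=k\Big(\mu m_0-\frac{\alpha\ell}{(1+\beta)^2}\Big).$$
In particular $s\le2|m_0|+2\alpha\ell$. Set $\chi=0$ if $m_0\le0$, and $\chi=\min(9/8,\,3/(4\ell))$ otherwise. We claim that eventually
$$\chi m_0-m_1=(\chi-k\mu)m_0+\frac{k\alpha\ell}{(1+\beta)^2}\ge cs. \tag{4.14}$$

If $m_0\le0$, this holds because $\mu$ is bounded away from $0$. If $m_0>0$ and $\ell\le2/3$, it holds because $\chi-k\mu\ge1/8-o(1)$. In the remaining case,
$$0<m_0\le k\alpha\,\frac{1+\beta/3}{1+\beta}\le\frac83\,\frac{k\alpha}{(1+\beta)^2}.$$
The left-hand side of (4.14) is then at least
$$\frac{k\alpha}{(1+\beta)^2}\Big[\ell-\frac83\Big(1-\frac3{4\ell}\Big)_+-o(1)\Big]\ge\frac\alpha8\Big(\frac13-o(1)\Big).$$
Since $s\le2\alpha$, this proves (4.14).

**Step 4: conclusion.** Take $\vartheta=\ell\chi\le3/4$. On $\{R\le M\}$, relations (4.9), (4.10) and (4.12) give
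$$C_\vartheta\ge\frac{\delta^2}4-C\alpha\ell^2|\delta|\Sigma+vR^2\ell^2\sum_j\varpi_j(\chi-z_j)\rho_j^2d_j-o(1)\,\ell^2s\,\Sigma(1+\Sigma).$$
Since $\alpha\ell\le s$, we have $C\alpha\ell^2|\delta|\Sigma\le\delta^2/8+C'\alpha\ell^2s\Sigma^2$. By (4.13) and (4.14), there is a variable $\mathcal E\ge0$ with $E\mathcal E\to0$ such that, on $\{R\le M\}$,
$$C_\vartheta\ge\delta^2/8+\ell^2s\,(cR^2-\mathcal E)\ge\ell^2s\,(c'-\mathcal E).$$
Here $0<c'\le1$, and we used $\ell^2s\le1$ and $\delta^2+R^2\ge1/2$. By Lemma 4.5, the last bound also holds on $\{R>M\}$. Thus $EC_\vartheta>0$ eventually, which contradicts Lemma 4.4. ∎

**Proof of Theorem 3.4.** Suppose that there is a sequence of false zeros with $\beta\ge\underline\beta$ and $\alpha_*\to0$. By Theorems 3.1–3.3, $\theta^*$ is stationary, $\beta<\beta_*$ and $\alpha>\varepsilon$.

**Step 1: compactness.** Since $g_t\ge\omega_*/(1-\beta_*)$, we have $g_{t+1}/g_t\le1+\alpha_*\eta_t$. With $T_L$ as in Lemma 4.1,
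$$\sum_{j=1}^L\eta_{-j}\rho_j\ge\sum_{j=1}^L\eta_{-j}\prod_{i=1}^j(1+\alpha_*\eta_{-i})^{-1}=\frac1{\alpha_*}\Big(1-\prod_{i=1}^L(1+\alpha_*\eta_{-i})^{-1}\Big)\ge\frac{T_L}{1+\alpha_*T_L}.$$
Hence
$$R\le\frac{\alpha_*+1/T_L}{\alpha\beta^{L-1}}\qquad\text{for every }L.$$
So $R$ is bounded in every $L^r$. We also know that $ER=1$, and that $E[1/T_L]\to0$ as $L\to\infty$. It follows that $\alpha$ is bounded and that $\beta$ stays away from $1$.

Along a subsequence, $(\alpha,\beta)\to(\alpha_\infty,\beta_\infty)\in(0,\infty)\times(0,1)$, and $\gamma=\omega/((1-\beta)g)$ converges in law to some $\gamma_\infty$ with values in $[0,\infty]$. For each $L$, the variable $\gamma/\rho_L$ is independent of $\eta_{-1},\dots,\eta_{-L}$, and $\rho_L\to1$ by Lemma 4.6. The convergence therefore holds jointly with $(\eta_{-j})_{j\ge1}$, and $\gamma_\infty$ is independent of this sequence.

**Step 2: the limit model.** By Lemma 4.6, for $k=0,1$,
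$$\sum_jj^k\beta^{j-1}\eta_{-j}\rho_j\ \longrightarrow\ Z_k:=\sum_jj^k\beta_\infty^{j-1}\eta_{-j}\quad\text{in }L^2.$$
Let $U=\gamma_\infty+\alpha_\infty Z_0$, the limit in law of $1/R$. By uniform integrability, (4.1) passes to the limit. So $E[1/U]=1$, which implies $P(U<\infty)>0$, and
$$E[(U^{-2}-U^{-1})Z_k]=0,\qquad k=0,1. \tag{4.15}$$

For gamma noise,
$$\beta_\infty^{j-1}E[\eta_{-j}e^{-uU}]=W_j(u)\,E[e^{-uU}],\qquad W_j(u)=\frac{\beta_\infty^{j-1}}{1+u\alpha_\infty\beta_\infty^{j-1}/\nu}.$$
Since $\partial_u\log W_j(u)$ is strictly increasing in $j$, the function $N(u)=\sum_jjW_j(u)/\sum_jW_j(u)$ is strictly increasing. Using $U^{-2}-U^{-1}=\int_0^\infty(u-1)e^{-uU}du$, we obtain
$$E\big[(U^{-2}-U^{-1})(Z_1-N(1)Z_0)\big]=\int_0^\infty(u-1)\big(N(u)-N(1)\big)\sum_jW_j(u)\,E[e^{-uU}]\,du>0.$$
This contradicts (4.15). ∎

**Proof of Corollary 3.1.** The stationarity of a parameter depends only on its last two coordinates. So in all cases the hypothesis gives $S:=S(\theta_0^*,\theta_1^*)\ne0$.

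Let $g_t$ be the actual conditional variance. Let $\widetilde g_t$ and $\widetilde s_t(\theta)$ be the variance and the score in the model of Section 2.3 with $\theta^*=\theta_1^*$, driven by the same noise. Take $t=k^*+i$ with $i\to\infty$. All limits below are uniform in $k^*$.

If $\theta_1^*$ is stationary, then $g_t-\widetilde g_t\to0$ in probability. Otherwise
$$g_t\ge\omega_*\max_{m<i}\prod_{l=1}^m\Xi_{t-l}\to\infty$$
in probability, because a non-degenerate random walk with non-negative mean is unbounded above. In both cases, for each fixed $j$, the difference between $Y_{t-j}/g_t$ and its counterpart in the reference model tends to $0$ in probability.

The bounds of Lemma 4.1 also hold for the observed variables, uniformly in large $i$. The first bound uses only the last $L$ steps. For the second, note that $\sup_{u\le k^*}EY_u^s<\infty$ for small $s$. If $\theta_1^*$ is stationary, this bound extends to all $u$. If it is not, we use $g_t\ge g_{k^*}\prod_{l=1}^i\Xi_{t-l}$ for the lags $j>i$. These bounds control the tails of the series and give uniform integrability. Hence
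$$E\sup_{\mathcal K}\|\widehat s_{k^*+i}-\widetilde s_{k^*+i}\|\to0. \tag{4.16}$$

Let $m=\lfloor Ck^*/\sqrt n\rfloor$, which tends to infinity. By (4.16), the uniform ergodic theorem and the consistency of $\widehat\theta_n$,
$$\frac1m\sum_{t=k^*+1}^{k^*+m}\widehat D_n^{-1/2}\,\widehat s_t(\widehat\theta_n)\longrightarrow D^{-1/2}S\quad\text{in probability}.$$
On $\{\tau(n)>k^*+m\}$, the norm of the left-hand side is at most $c(2k^*+m)/(m\sqrt n)$, which tends to $2c/C$. Any $C>2c/\|D^{-1/2}S\|$ gives the result. ∎

**Proof of Corollary 3.2.** With probability tending to one, $\sum_{t\le n}\widehat q_t$ is strictly convex on a fixed open ball centered at $\theta_0^*$, and this ball contains $\widehat\theta_n$ (see [5] and Theorem 2.1 of [17]). On the rest of $\mathcal K$, the continuous function $\|S(\cdot,\theta_0^*)\|$ is bounded away from $0$. As in the previous proof, $n^{-1}\sum_{t\le n}\widehat s_t$ converges in probability to $S(\cdot,\theta_0^*)$, uniformly on $\mathcal K$. So, with probability tending to one, it has no zero outside the ball. ∎

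## References

[1] Åström, K. J. and Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Trans. Automat. Control* 19, 769–773.

[2] Bardet, J.-M. and Kengne, W. (2012). Monitoring procedure for parameter change in causal time series. arXiv:1209.4746.

[3] Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

[4] Berkes, I., Gombay, E., Horváth, L. and Kokoszka, P. (2004). Sequential change-point detection in GARCH(p,q) models. *Econometric Theory* 20, 1140–1167.

[5] Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli* 9, 201–227.

[6] Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

[7] Doornik, J. A. and Ooms, M. (2008). Multimodality in GARCH regression models. *Int. J. Forecasting* 24, 432–448.

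[8] Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.

[9] Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.* 19, 1–44.

[10] Horváth, L., Trapani, L. and Wang, S. (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885.

[11] Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. *Econometric Theory* 20, 1203–1226.

[12] Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10, 467–498.

[13] Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control* 22, 539–551.

[14] Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 318–334.

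[15] Nelson, D. B. (1990). ARCH models as diffusion approximations. *J. Econometrics* 45, 7–38.

[16] Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

[17] Werge, N. and Wintenberger, O. (2020). AdaVol: An adaptive recursive volatility prediction method. arXiv:2006.02077.
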